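# The conjectured estimator for list-mode and misspecified emission tomography, with a sharp iterated-logarithm threshold

Claude

*Autonomous unpublished manuscript*

This text strengthens Theorem 2.1 of the erratum [E] to "Nonparametric posterior learning for emission tomography" [GBD23]. That theorem is asymptotic and concerns binned data from a correctly specified model. We keep finitely many pixels and Poisson data, but allow any detector space and any misspecification of the intensity, with no moment conditions. First, we construct a strongly consistent estimator which finds the active pixels and solves their score equations exactly, with prescribed probability, at all times after an explicit number of counts. It uses a likelihood threshold $(1+o(1))\log\log t$. No estimator that eventually vanishes on the inactive pixels can improve the constant 1 if some inactive pixel has a bounded score of mean zero. Secondly, when the prior and penalty weights are $o(\sqrt t)$, posterior samples restricted to the selected pixels satisfy an almost sure Bernstein–von Mises theorem in the identifiable directions. Finally, we show that the statement in [E] is false in general, and that our estimator satisfies it whenever any estimator does.

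## 1. The estimator beyond correct specification

Let $Y^t\sim \mathrm{Po}(t\Lambda^*)$ be a sinogram with $\Lambda^*=A\lambda_*\in\mathbb R^d_+$. Let $I_0$ and $I_1$ be the sets of channels with $\Lambda_i^*=0$ and $\Lambda_i^*>0$. Theorem 2.1 of [E] asserts that there is an estimator $\lambda^t\succeq0$ for which $\Lambda^t=A\lambda^t$ satisfies, almost surely,

$$
\Lambda^t\to\Lambda^*,\qquad t\Lambda^t_i\to0\quad(i\in I_0),\tag{1}
$$

$$
\limsup_{t\to\infty}\sqrt t\,\Big|\sum_{i\in I_1}\frac{Y_i^t/t-\Lambda_i^t}{\Lambda_i^t}\,a_{ij}\Big|<\infty\quad(j\in J).\tag{2}
$$

Here $J$ consists of the pixels not seen by any channel in $I_0$. Consistency of the identifiable part of the image is deduced in [E] from the first limit in (1). Such an estimator is needed as the centre in the tightness theorem for Nonparametric Posterior Learning (NPL) [GBD23, Theorem 6.10].

The construction in [E] deletes every pixel seen by an empty channel and maximizes the likelihood over the rest. Its analysis waits until all channels in $I_1$ have been hit, so it has no counterpart for list-mode data on a continuous detector space. It also keeps cold pixels that are hidden inside the active region. We retain the plan of screening and refitting, but screen by likelihood ratios.

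Thresholds of order $\log\log n$ go back to Hannan and Quinn [HQ79]. The closest general result we know is due to Gassiat and van Handel [GvH13], for correctly specified models. They bound the log-likelihood ratio by a multiple of $\log\log n$ under a bracketing condition, and find the exact constant when the scores have an envelope in $L^{2+\alpha}$. The constant 1 also appears in one-parameter betting problems, under boundedness or envelope conditions [AR26, RR26]. For mixtures of arbitrary known densities, Compton et al. [CLMQZ26] obtain a distribution-free local entropy bound and optimal rates, at a fixed sample size and under correct specification. Accordingly, we do not claim the order "dimension$/n$" of our Hellinger bound as new.

The new tool is Lemma 2.1. It is an explicit inequality, uniform in time and with leading constant 1, which needs neither moment conditions nor correct specification. Its proof combines Robbins' mixtures of martingales [R70] with the shrinking argument for universal portfolios [C91, BK99], applied to Hellinger balls.

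Asymptotic normality of weighted bootstraps at interior points is classical [NR94, LHW19], and a preliminary test is a known remedy for the bootstrap at a boundary [A00]. For the ordinary Bayesian posterior in emission tomography, see [BG14].

### 1.1. Notations and preliminaries

**Model.** Let $(Z,\mu)$ be a measure space of detector positions. Pixel $j\in\{1,\dots,p\}$ has a response $a_j:Z\to[0,\infty)$ with $A_j=\int a_j\,d\mu\in(0,\infty)$. Let $q\le p$ be the dimension of the span of these functions. Put

$$
\Lambda_\lambda=\sum_j\lambda_ja_j,\qquad T(\lambda)=\sum_jA_j\lambda_j,\qquad f_\lambda=\Lambda_\lambda/T(\lambda).
$$

For a set $S$ of pixels, write $a_S=\sum_{j\in S}a_j$, and let $\mathbb R^S\subset\mathbb R^p$ be the vectors supported in $S$. Binned data correspond to $Z=\{1,\dots,d\}$ with counting measure.

**Data.** The true intensity $\Lambda^*$ is any finite measure carried by $\{\sum_ja_j>0\}$, with mass $m>0$. We observe $Y^t=\sum_{k\le N_t}\delta_{z_k}$. Here $N_t$ is a Poisson process of rate $m$, and the $z_k$ are i.i.d. with law $P=\Lambda^*/m$, independent of that process.

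For a finite measure $G$ and $\lambda\in\mathbb R^S_+$, define

$$
L_S(\lambda|G)=T(\lambda)-\int_{\{a_S>0\}}\log(\Lambda_\lambda/a_S)\,dG .
$$

We omit $S$ when it contains all pixels. Up to a constant, the negative log-likelihood is $L_t(\lambda)=tL(\lambda|Y^t/t)$.

**Target.** The function $L(\cdot|\Lambda^*)$ is convex, lower semicontinuous, coercive, and finite for $\lambda\succ0$. Its set $Q$ of minimizers on $\mathbb R_+^p$ is therefore nonempty, convex and compact. By strict concavity of the logarithm, all minimizers have the same intensity $\Lambda^*$-a.e. By scaling, they satisfy $T(\lambda)=m$.

The set $F$ of *active pixels* is the union of their supports. Fix $\bar\lambda\in Q$ with support $F$. Then

$$
Q=(\bar\lambda+W)\cap\mathbb R^p_+,\qquad W=\{v:\ T(v)=0,\ \Lambda_v=0\ \ \Lambda^*\text{-a.e.}\}.
$$

The set $Z_*=\{z:\Lambda_{\bar\lambda}(z)>0,\ \Lambda_v(z)=0\text{ for all }v\in W\}$ has full $\Lambda^*$-measure. We discard the null event that some $z_k$ lies outside it.

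Put $x_j=a_j/\Lambda_{\bar\lambda}$ on $Z_*$. The one-sided derivative at $\bar\lambda$ in the direction $e_j$, computed by monotone convergence, gives

$$
\gamma_j:=A_j-\int x_j\,d\Lambda^*\ge0.\tag{3}
$$

Since $\sum_j\bar\lambda_j\gamma_j=0$, we have

$$
F\subset J:=\{j:\gamma_j=0\}.
$$

In the setting of [E], $Q=\{\lambda\succeq0:A\lambda=\Lambda^*\}$ and $\gamma_j=\sum_{i\in I_0}a_{ij}$. So $J$ is the set in (2).

**Distance.** Write $\bar f=f_{\bar\lambda}$. By (3),

$$
\int (f_\lambda/\bar f)\,dP\le1\qquad(0\ne\lambda\succeq0).\tag{4}
$$

We measure errors by

$$
H(\lambda)=H(f_\lambda)=2-2\int\sqrt{f_\lambda/\bar f}\,dP
=\int\Big(\sqrt{f_\lambda/\bar f}-1\Big)^2dP+1-\int (f_\lambda/\bar f)\,dP .
$$

Inequality (4) and distances of this kind are standard for convex models [L99, P01]. Under correct specification, $H$ is the squared Hellinger distance.

On the simplex $\{\lambda\succeq0:T(\lambda)=m\}$, the function $H$ is continuous, takes values in $[0,2]$, and vanishes exactly on $Q$. Call a set of pixels *sufficient* if it contains the support of a point of $Q$. By compactness,

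$$
\Delta:=\min\{H(\lambda):\ 0\ne\lambda\succeq0,\ \operatorname{supp}\lambda\text{ is not sufficient}\}>0.
$$

If there is no such $\lambda$, put $\Delta=2$.

**Information.** The vector $x=(x_j)_{j\in F}$ is bounded, because $\langle x,\bar\lambda\rangle=1$. Let $\mathcal I=\int xx^T\,d\Lambda^*$, and let $\mathcal I^+$ be its pseudoinverse. Let $U\subset\mathbb R^F$ be its range, and $\Pi$ the orthogonal projection of $\mathbb R^p$ onto $U$. Since $\gamma_j=0$ on $F$, the kernel of $\mathcal I$ is $W\cap\mathbb R^F$. For $j\notin F$, the information $\int x_j^2\,d\Lambda^*$ may be infinite.

### 1.2. Main results

#### 1.2.1. The estimator

Fix $\delta\in(0,1)$. For $n\ge1$, put

$$
i_n=1+\lceil\log_2n\rceil,\qquad
y_n=\log\frac{6\,i_n(1+\log i_n)^2}{\delta},\qquad
\kappa_n=y_n+q\log\Big(1+\frac{y_n}{q}\Big)+6q .\tag{5}
$$

Then $\kappa_n\le2y_n+6q$ and $\kappa_n/\log\log n\to1$.

When $N_t=0$, set $\hat\lambda^t=0$. Otherwise, call a set $S$ *accepted* if

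$$
\min_{\mathbb R^S_+}L_t\le\min_{\mathbb R^p_+}L_t+\kappa_{N_t},
$$

and proceed in three steps.

1. Start with all pixels. For $j=1,\dots,p$, delete $j$ if the remaining set is accepted. Denote the result by $S^t$.
2. Let $W^t=\{v:T(v)=0,\ \Lambda_v(z_k)=0\text{ for }k\le N_t\}$. Add to $S^t$ every $j$ for which some $v\in W^t$ has $v_j>0$ and $v_i\ge0$ for all $i\notin S^t$. Denote the result by $F^t$.
3. Let $\hat\lambda^t$ be the minimizer of $L_t$ on $\mathbb R_+^{F^t}$ of least Euclidean norm.

This takes $p+2$ likelihood maximizations and at most $p$ linear programs. Step 2 handles designs with a kernel. Since $F^t$ contains an accepted set,

$$
L_t(\hat\lambda^t)\le\min_{\mathbb R_+^p} L_t+\kappa_{N_t}.\tag{6}
$$

**Theorem 1.1.** *For every model and every $\Lambda^*$ as in Subsection 1.1, the following hold with probability at least $1-\delta$, simultaneously for all $t$ with $N_t\ge1$.*

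*(i) $H(\hat\lambda^t)\le24\,\kappa_{N_t}/N_t$.*

*(ii) If $24\,\kappa_{N_t}/N_t<\Delta$, then $F^t=F$ and*

$$
\hat\lambda_j^t=0\quad(j\notin F),\qquad
\frac1t\int\frac{a_j}{\Lambda_{\hat\lambda^t}}\,dY^t-A_j=0\quad(j\in F).\tag{7}
$$

*Moreover, with probability one, (i), the equality $F^t=F$ and (7) hold for all large $t$, and $\operatorname{dist}(\hat\lambda^t,Q)\to0$.*

The condition in (ii) holds as soon as

$$
N_t\ge \frac{C}{\Delta}\Big(q+\log\frac1\delta+\log\log\frac8\Delta\Big),
$$

with an absolute constant $C$. The number of channels does not enter.

#### 1.2.2. Sharpness

Suppose that $j\in J\setminus F$ and that $x_j$ is bounded. Boundedness is automatic for binned data. Choose $v\in e_j+\mathbb R^F$ such that $g=\Lambda_v/\Lambda_{\bar\lambda}$ is orthogonal in $L^2(\Lambda^*)$ to every $x_i$, $i\in F$.

These $x_i$ span the constants, so $T(v)=\int g\,d\Lambda^*=0$. Also $\sigma^2:=\int g^2d\Lambda^*>0$, since otherwise $v\in W$ and $j$ would be active.

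For small $\eta>0$, put $\Lambda^*_\eta=(1+\eta g)\Lambda^*$. The inequality $\log s\le s-1$ gives

$$
L(\lambda|\Lambda_\eta^*)-L(\bar\lambda+\eta v|\Lambda_\eta^*)\ge\sum_i\gamma_i\lambda_i\ge0.
$$

Thus $\bar\lambda+\eta v$ is a target for $\Lambda^*_\eta$, and in it pixel $j$ has activity $\eta$. For $c>0$, let $\mathbb P_t$ be the law of the data up to time $t$ under $\Lambda^*_{\eta_t}$, where

$$
\eta_t=\sqrt{\frac{2c\log\log t}{\sigma^2t}}.
$$

**Theorem 1.2.** *Let $j\in J\setminus F$, with $x_j$ bounded.*

*(i) If $c>1$, then $\mathbb P_t(\operatorname{supp}\hat\lambda^t\not\subset F)\to1$.*

*(ii) Let $c<1$. Let $\lambda^t$ be any estimator which, almost surely under $\Lambda^*$, is supported in $F$ for all large $t$. Then $\liminf_{t\to\infty}\mathbb P_t(\operatorname{supp}\lambda^t\not\subset F)=0$.*

#### 1.2.3. Posterior samples

Given the data, NPL draws a finite measure $\Lambda_{\mathcal M}$ from a mixing law. It then draws a Gamma process $G$ with shape $Y^t+\theta^t\Lambda_{\mathcal M}$ and scale $(t+\theta^t)^{-1}$, and returns a measurable choice of

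$$
\tilde\lambda^t\in\operatorname*{argmin}_{\lambda\in\mathbb R^S_+}\Big\{L_S(\lambda|G)+\frac{\beta^t}{t}\varphi(\lambda)\Big\}.\tag{8}
$$

The *original* sampler uses all pixels. The *screened* sampler uses $S=F^t$.

**Theorem 1.3.** *Let $\varphi:\mathbb R^p\to\mathbb R$ be convex, and let $\theta^t,\beta^t\ge0$ be $o(\sqrt t)$. Assume that, for almost every trajectory, $\Lambda_{\mathcal M}(Z)$ is bounded in conditional probability as $t\to\infty$.*

*(i) $\sqrt t\,\Pi(\hat\lambda^t-\bar\lambda)$ converges in law to $\mathcal N(0,\mathcal I^+)$.*

*(ii) For the screened sampler and almost every trajectory, the conditional law of $\sqrt t\,\Pi(\tilde\lambda^t-\hat\lambda^t)$ converges weakly to $\mathcal N(0,\mathcal I^+)$. Also, $\sqrt t\,\tilde\lambda^t_j\to0$ in conditional probability for $j\notin F$.*

*(iii) If $J=F$, then (ii) also holds for the original sampler.*

Consider a linear functional that is constant on $Q$ and does not vanish identically on $\mathbb R^F$. By the theorem, its equal-tailed credible intervals from the screened sampler have asymptotically nominal coverage. This holds at each fixed $\Lambda^*$, including boundary and misspecified ones. We do not claim uniformity in $\Lambda^*$.

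### 1.3. What remains of the earlier statement?

Formula (28) of [E] asserts the score equations on all of $J$. Its proof infers from positivity of the counts that the fitted sinogram is interior to the cone generated by the columns of $A$. This inference fails. For example, take

$$
A=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\lambda_*=(1,0).
$$

Here $F=\{1\}$ and $J=\{1,2\}$. The two score equations force $A\lambda=Y^t/t$, which has no nonnegative solution when $Y^t_1>2Y^t_2$. No other estimator can repair the statement.

**Correction 1.1.** *Consider binned data from a correctly specified model. If $J=F$, then $\hat\lambda^t$ satisfies (1) and (2) almost surely. If $J\ne F$, then almost surely no family $\lambda^t\succeq0$ satisfies (1) and (2).*

**Proof.** The first claim follows from Theorem 1.1, since $a_{ij}=0$ for $i\in I_0$ and $j\in J$.

Let $J\neq F$. Restrict all sinograms to $I_1$, with the inner product $(g,h)=\sum_ig_ih_i/\Lambda_i^*$. Let $\mathcal C$ be the cone generated by the columns with indices in $J$, and let $E$ be its span.

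The point $\Lambda^*$ is not in the relative interior of $\mathcal C$, since otherwise some point of $Q$ would have support $J$. Hence there is a nonzero $g_0\in E$ with $(g_0,\Lambda^*)=0$ and $(g_0,\cdot)\ge0$ on $\mathcal C$.

Put $\bar Y=Y^t/t$ and $\rho_t=\sqrt{t^{-1}\log\log t}$. The law of the iterated logarithm gives, almost surely,

$$
|\bar Y-\Lambda^*|=O(\rho_t),\qquad\liminf_{t\to\infty}\,(g_0,\bar Y-\Lambda^*)/\rho_t<0.\tag{9}
$$

Suppose that (1) and (2) hold on such a trajectory. By (1), $\lambda_j^t=o(1/t)$ for $j\notin J$. So $\Lambda^t=\Lambda'+o(1/t)$ with $\Lambda'\in\mathcal C$. By (2), for large $t$,

$$
\Big|\sum_ig_i\frac{\bar Y_i-\Lambda_i^t}{\Lambda_i^t}\Big|\le\frac{C|g|}{\sqrt t}\qquad(g\in E).\tag{10}
$$

Taking $g=\Lambda'-\Lambda^*$ gives $|\Lambda^t-\Lambda^*|^2\le C'\rho_t|\Lambda^t-\Lambda^*|+o(1/t)$. Thus $|\Lambda^t-\Lambda^*|=O(\rho_t)$. For $g=g_0$, the sum in (10) then equals

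$$
(g_0,\bar Y-\Lambda')+O(\rho_t^2)\le(g_0,\bar Y-\Lambda^*)+O(\rho_t^2).
$$

Since $\sqrt t\rho_t\to\infty$, (9) contradicts (10). ∎

## 2. Analysis of the estimator

**Proof of Theorem 1.1.** The set $\Sigma=\{f_\lambda:0\ne\lambda\succeq0\}$ is a polytope of dimension less than $q$. For $f\in\Sigma$, put

$$
\ell_n(f)=\sum_{k\le n}\log\frac{f(z_k)}{\bar f(z_k)}.
$$

The following lemma, proved at the end of this section, controls these functions.

**Lemma 2.1.** *With probability at least $1-\delta$, for all $n\ge1$ and all $f\in\Sigma$,*

$$
\ell_n(f)\le\kappa_n,\tag{11}
$$

$$
\ell_n(f)\ge-\kappa_n\ \Longrightarrow\ nH(f)\le24\kappa_n.\tag{12}
$$

*With probability one, there is $n_0$ such that (11) and (12) hold for all $n\ge n_0$ and all $f\in\Sigma$.*

Fix $t$ such that (11) and (12) hold for $n=N_t\ge1$. We have

$$
L_t(\lambda)=tT(\lambda)-n\log T(\lambda)-\ell_n(f_\lambda)+\text{const}.
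$$

Hence $T(\hat\lambda^t)=n/t$. Also, $S$ is accepted exactly when some nonzero $\lambda\in\mathbb R_+^S$ satisfies $\ell_n(f_\lambda)\ge\max_\Sigma\ell_n-\kappa_n$. Since $\max_\Sigma\ell_n\ge\ell_n(\bar f)=0$, (6) and (12) prove (i).

Now assume $24\kappa_n/n<\Delta$. Every $\lambda\in Q$ has $\ell_n(f_\lambda)=0$, so sufficient sets are accepted by (11). Conversely, accepted sets are sufficient by (12) and the definition of $\Delta$.

Acceptance passes to supersets. Step 1 therefore ends with an accepted set that is minimal under inclusion. It follows that $S^t=\operatorname{supp}\lambda^0$ for some $\lambda^0\in Q$. By Step 2, $F^t$ is the union of the supports of the points of the polytope

$$
Q^t=(\lambda^0+W^t)\cap\mathbb R^p_+ .
$$

Since $W\subset W^t$, we have $Q\subset Q^t$.

Let $\lambda'$ be a vertex of $Q^t$. Then $\ell_n(f_{\lambda'})=0$, so by (12) its support contains the support of some $\lambda''\in Q$. For small $\eta>0$, both points $\lambda'\pm\eta(\lambda'-\lambda'')$ belong to $Q^t$. This forces $\lambda'=\lambda''$. Thus $Q^t=Q$ and $F^t=F$.

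It remains to prove the score equations. By optimality, $\partial_jL_t(\hat\lambda^t)\ge0$ for $j\in F$, with equality on $\operatorname{supp}\hat\lambda^t$. This support is accepted by (6), so it contains the support of some $\lambda^1\in Q$. The gradient of $L_t$ is orthogonal to $W$, and hence

$$
\langle\nabla L_t(\hat\lambda^t),\bar\lambda\rangle=\langle\nabla L_t(\hat\lambda^t),\lambda^1\rangle=0.
$$

As $\bar\lambda_j>0$ on $F$, all the derivatives with $j\in F$ vanish. This proves (7).

The almost sure assertions follow from the last part of the lemma, because $N_t\to\infty$ and $\kappa_n/n\to0$. In particular $H(\hat\lambda^t)\to0$, while $T(\hat\lambda^t)=N_t/t\to m$. Compactness gives $\operatorname{dist}(\hat\lambda^t,Q)\to0$. ∎

**Proof of Lemma 2.1.** We may assume that $\Sigma$ is not a single point. Write $X_f=f/\bar f$, and let $PX$ denote $\int X\,dP$. By (4), the formula

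$$
h(f,g)^2=P\big(\sqrt{X_f}-\sqrt{X_g}\big)^2+\big(\sqrt{1-PX_f}-\sqrt{1-PX_g}\big)^2
$$

defines a pseudometric on $\Sigma$. Its square is convex in each argument, and $H(f)=h(f,\bar f)^2$.

*Step 1: three supermartingales.* Put $f'=(f+\bar f)/2$. We claim that

$$
PX_f\le1,\qquad P\sqrt{X_f}\le e^{-H(f)/2},\qquad P(1/X_{f'})\le e^{H(f)}.\tag{13}
$$

The first bound is (4). The second follows from $P\sqrt{X_f}=1-H(f)/2$. For the third, use

$$
\frac2{1+X}=1+\frac{1-X}{2}+\frac{(X-1)^2}{2(1+X)}\le1+\frac{1-X}2+(\sqrt X-1)^2.
$$

Integrating and using (4) gives $P(1/X_{f'})\le1+H(f)$.

For $i\ge1$, let $r_i=2^{2-i}$ and $B_i=\{f\in\Sigma:H(f)\le r_i\}$. These sets are compact and convex, and $B_1=\Sigma$. Each $B_i$ contains $\bar f+2^{1-i}(\Sigma-\bar f)$, so it has the same dimension as $\Sigma$.

Let $\pi_i$ be the uniform probability on $B_i$. By (13) and Tonelli's theorem,

$$
\int e^{\ell_n(f)}\,d\pi_i(f),\qquad
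\int e^{(\ell_n(f)+nH(f))/2}\,d\pi_i(f),\qquad
\int e^{-\ell_n(f')-nr_i}\,d\pi_i(f)\tag{14}
$$

are nonnegative supermartingales in $n$, starting from 1. Ville's inequality says that such a process ever exceeds a level $s$ with probability at most $1/s$.

Apply it at the levels $s_i=6i(1+\log i)^2/\delta$. Since $\sum_{i\ge1}i^{-1}(1+\log i)^{-2}\le2$, the failure probabilities sum to at most $\delta$. So, with probability at least $1-\delta$, for every $n$,

$$
\text{the three quantities in (14) are at most }e^{y_n}\text{ for all }i\le i_n.\tag{15}
$$

By the Borel–Cantelli lemma, almost surely only finitely many of the processes exceed their levels. Each has a finite supremum, and $y_n\to\infty$. Thus (15) also holds almost surely for all large $n$.

We now deduce (11) and (12) from (15) by a deterministic argument.

*Step 2: shrinking a ball.* Write $y=y_n$, and put

$$
\varepsilon=\frac{q}{16(q+y)}\le\frac1{16},\qquad b=y+q\log\frac2\varepsilon .
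$$

Fix $f_0\in\Sigma$ with $\ell_n(f_0)>-\infty$. Let $i$ be the largest index at most $i_n$ such that $f_0\in B_i$. The map

$$
f\mapsto f''=(1-\varepsilon)f_0+\varepsilon f'
$$

is a homothety of ratio $\varepsilon/2$ taking $B_i$ into itself. The image of $\pi_i$ under this map is therefore bounded by $(2/\varepsilon)^q\pi_i$. Jensen's inequality and (15) give

$$
\int\ell_n(f'')\,d\pi_i\le b,\qquad
\int\big(\ell_n(f'')+nH(f'')\big)\,d\pi_i\le2b,\tag{16}
$$

and also $-\int\ell_n(f')\,d\pi_i\le y+nr_i$. By concavity of $\ell_n$, the last bound implies

$$
(1-\varepsilon)\ell_n(f_0)\le\int\ell_n(f'')\,d\pi_i+\varepsilon(y+nr_i).\tag{17}
$$

*Step 3: cancelling the term $nr_i$.* If $i=i_n$, then $nr_i\le2$. Since $b\ge y+2$, the right side of (17) is at most $(1+\varepsilon)b$.

If $i<i_n$, then $H(f_0)>r_i/2\ge H(f')$ for every $f\in B_i$. Convexity and the triangle inequality give

$$
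h(f_0,f'')^2\le\varepsilon\, h(f_0,f')^2\le4\varepsilon H(f_0)\le H(f_0)/4.
$$

A second use of the triangle inequality yields

$$
H(f'')\ge H(f_0)/4\ge r_i/8.\tag{18}
$$

Add the two bounds in (16) with weights $1-8\varepsilon$ and $8\varepsilon$. By (18),

$$
\int\ell_n(f'')\,d\pi_i\le(1+8\varepsilon)b-\varepsilon nr_i.
$$

The terms with $nr_i$ now cancel in (17). In both cases we obtain

$$
\ell_n(f_0)\le\frac{1+9\varepsilon}{1-\varepsilon}\,b\le b+11\varepsilon b.
$$

Here $b=y+q\log(1+y/q)+q\log32\le(q+y)\log32$. Hence $11\varepsilon b\le\frac{11}{16}q\log32$. Since $\frac{27}{16}\log32<6$, this proves (11).

*Step 4: the distance bound.* Suppose that $\ell_n(f_0)\ge-\kappa_n$. If $i=i_n$, then $nH(f_0)\le2$ and (12) holds. Otherwise, $\varepsilon r_i\le H(f_0)/8$. The second bound in (16), together with (17) and (18), gives

$$
(1-\varepsilon)\ell_n(f_0)\le2b+\varepsilon y-nH(f_0)/8.
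$$

As $y\le b\le\kappa_n$, it follows that $nH(f_0)/8\le3\kappa_n$. This is (12). ∎

## 3. Sharpness and posterior normality

### 3.1. The likelihood on the active pixels

Write $A_F=(A_j)_{j\in F}$. On $Z_*$ we have $x(z)\in U$, so $A_F=\int x\,d\Lambda^*\in U$. Let $G$ consist of finitely many atoms in $Z_*$. For $\lambda\in\mathbb R^F_+$ and $u=\Pi(\lambda-\bar\lambda)$,

$$
L(\lambda|G)-L(\bar\lambda|G)=K_G(u):=\langle A_F,u\rangle-\int\log(1+\langle x,u\rangle)\,dG.
$$

We regard $K_G$ as a convex function on $U$, equal to $+\infty$ where a logarithm is undefined. Put $\omega(G)=\|\int xx^T\,dG-\mathcal I\|$.

**Lemma 3.1.** *There are $\rho,C>0$ such that, whenever $\omega(G)$ is small enough, $K_G$ has a unique minimizer $u_G\in U$. It satisfies $\nabla K_G(u_G)=0$, $\bar\lambda+u_G\succeq\bar\lambda/2$, and*

$$
|u_G|\le C|\nabla K_G(0)|\le C^2\omega(G),\tag{19}
$$

$$
u-u_G=\big(\mathcal I^++O(\omega(G)+|u|)\big)\nabla K_G(u)\qquad(u\in U,\ |u|\le\rho),\tag{20}
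$$

$$
K_G(u)-K_G(u_G)\ge C^{-1}\min\{|u-u_G|^2,1\}\qquad(u\in U).\tag{21}
$$

**Proof.** The identity $\langle x,\bar\lambda\rangle=1$ gives

$$
\nabla K_G(0)=\Big(\mathcal I-\int xx^T\,dG\Big)\bar\lambda=O(\omega(G)).
$$

Since $x$ is bounded, the Hessian of $K_G$ near zero is $\mathcal I+O(\omega(G)+|u|)$. So $K_G$ is uniformly strongly convex on a fixed ball $|u|\le\rho$ of $U$.

For small $\omega(G)$, the function $K_G$ is positive on the boundary of this ball, while $K_G(0)=0$. Hence it has a critical point $u_G$ inside, which is its unique global minimizer. Strong convexity gives (19), and so $\bar\lambda+u_G\succeq\bar\lambda/2$ for small $\omega(G)$.

Integrating the Hessian from $u_G$ to $u$ gives (20). Strong convexity near $u_G$ and convexity along rays give (21). ∎

In particular, every minimizer $\lambda$ of $L(\cdot|G)$ on $\mathbb R_+^F$ satisfies $\Pi(\lambda-\bar\lambda)=u_G$.

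### 3.2. The constant 1

**Proof of Theorem 1.2.** On a time interval of length $s$, the log-likelihood ratio of $\Lambda^*_\eta$ to $\Lambda^*$ is $\sum\log(1+\eta g(z_k))$, summed over the events in that interval. Since $g$ is bounded, under $\Lambda_\eta^*$ this sum has

$$
\text{mean }\ \tfrac12s\eta^2\sigma^2(1+O(\eta))\qquad\text{and variance }\ O(s\eta^2).\tag{22}
$$

(i) By (22) and Chebyshev's inequality, under $\mathbb P_t$,

$$
L_t(\bar\lambda)-L_t(\bar\lambda+\eta_tv)=(c+o_P(1))\log\log t.
$$

For $G=Y^t/t$, we have $\omega(G)=o_P(1)$. The vector $\nabla K_G(0)$ has mean zero, because $g$ is orthogonal to $x$, and it has covariance $O(1/t)$. By convexity and (19),

$$
L_t(\bar\lambda)-\min_{\mathbb R_+^F}L_t\le t\,|\nabla K_G(0)|\,|u_G|=O_P(1).
$$

Now $\kappa_{N_t}=(1+o_P(1))\log\log t$ and $c>1$. So $F$ is not accepted, with probability tending to one. Together with (6), this proves (i).

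(ii) Suppose instead that the probability in (ii) is at least $2\alpha>0$ for all large $t$. Choose $1<\nu<1/c$, and put $t_k=\exp(k^\nu)$. Let $\mathcal F_k$ be generated by the data up to $t_k$, and let $\mathbb P$ be the law under $\Lambda^*$.

Let $\mathbb P'_k$ be the law on $\mathcal F_k$ with intensity $\Lambda^*$ up to $t_{k-1}$ and intensity $\Lambda^*_{\eta_{t_k}}$ afterwards. By (22),

$$
\mathrm{KL}(\mathbb P_{t_k}\|\mathbb P'_k)=O\big((t_{k-1}/t_k)\log k\big)\to0.
$$

By Pinsker's inequality, the total variation distance between these laws tends to zero.

Put $D_k=d\mathbb P'_k/d\mathbb P$ on $\mathcal F_k$. Again by (22), $\log D_k/\log k\to\nu c<1$ in $\mathbb P'_k$-probability. The events

$$
E_k=\{\operatorname{supp}\lambda^{t_k}\not\subset F,\ D_k\le k\}
$$

therefore satisfy $\mathbb P'_k(E_k)\ge\alpha$ for all $k\ge k_0$, with $k_0$ large enough.

Under $\mathbb P$, set $\xi_k=\mathbb E[D_k\mathbf 1_{E_k}|\mathcal F_{k-1}]$. Since $\mathbb E[D_k|\mathcal F_{k-1}]=1$,

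$$
0\le\xi_k\le1,\qquad\mathbb E\xi_k\ge\alpha,\qquad\mathbb P(E_k|\mathcal F_{k-1})\ge\xi_k/k.
$$

The averages $\big(\sum_{k=k_0}^n\xi_k/k\big)\big/\big(\sum_{k=k_0}^n1/k\big)$ lie in $[0,1]$ and have means at least $\alpha$. They cannot tend to zero almost surely. So $\sum_k\mathbb P(E_k|\mathcal F_{k-1})=\infty$ with positive probability.

By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_k$ then occur with positive probability. This contradicts the assumption on $\lambda^t$. ∎

The proof of (i) works for any nonnegative threshold with $\limsup\kappa_n/\log\log n<c$. Under the assumption of Theorem 1.2, the almost sure part of Theorem 1.1 therefore fails for every such threshold whose upper limit is below 1.

### 3.3. The Bernstein–von Mises theorem

**Proof of Theorem 1.3.** Almost surely, $\omega(Y^t/t)\to0$ and eventually $F^t=F$. Hence, for large $t$,

$$
\hat u:=\Pi(\hat\lambda^t-\bar\lambda)=u_{Y^t/t},
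$$

and $\hat u\to0$. Formula (20) at $u=0$ gives

$$
\hat u=(\mathcal I^++o(1))\Big(\frac1t\int x\,dY^t-\int x\,d\Lambda^*\Big).
$$

The central limit theorem for compound Poisson sums proves (i).

We prove (ii) and (iii) together. In both cases, for large $t$,

$$
S\supset F\qquad\text{and}\qquad\gamma_j>0\ \text{ for }j\in S\setminus F.\tag{23}
$$

Fix a trajectory on which the almost sure statements above and the assumption on $\Lambda_{\mathcal M}$ hold. Require also that, for every pixel $j$,

$$
\frac1t\int x_j\,dY^t\to A_j-\gamma_j,\qquad\frac1t\max_{k\le N_t}x_j(z_k)\to0.\tag{24}
$$

These limits hold almost surely because $x_j$ is integrable, by (3). All probabilities below are conditional on the trajectory, and inequalities are understood to hold with probability tending to one.

By additivity of Gamma processes, we may write $G=G_0+G_1$, where

$$
G_0=\frac1{t+\theta^t}\sum_{k\le N_t}w_k\delta_{z_k}.
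$$

The $w_k$ are independent standard exponential variables, and $G_1$ has shape $\theta^t\Lambda_{\mathcal M}$. Markov's inequality, conditionally on $\Lambda_{\mathcal M}$, gives

$$
\tau:=G_1(Z)+\beta^t/t=o_P(t^{-1/2}).
$$

By (24), $t^{-2}\sum_{k\le N_t}x_j(z_k)^2\to0$. Chebyshev's inequality then gives $\int x_j\,dG_0\to A_j-\gamma_j$ in probability for every $j$. Since $x$ is bounded, it also gives $\omega(G_0)=o_P(1)$.

*Step 1: the sample without prior or penalty.* Put $u_0=u_{G_0}$ and $\hat x_k=x(z_k)/(1+\langle x(z_k),\hat u\rangle)$. The score equations (7) say that $\sum_k\hat x_k=tA_F$. Hence

$$
\nabla K_{G_0}(\hat u)=\frac{\theta^t}{t+\theta^t}A_F-\frac1{t+\theta^t}\sum_{k\le N_t}(w_k-1)\hat x_k.
$$

The $\hat x_k$ are uniformly bounded, and $t^{-1}\sum_k\hat x_k\hat x_k^T\to\mathcal I$. Lyapunov's theorem and (20) yield

$$
\sqrt t\,(u_0-\hat u)\Rightarrow\mathcal N(0,\mathcal I^+).\tag{25}
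$$

*Step 2: approximate optimality.* Write $R=L(\cdot|G_0)$ and $\tilde\lambda=\tilde\lambda^t$. Since $\varphi$ has an affine minorant, (8) has a minimizer for large $t$. The function $R$ is finite there, hence differentiable.

Move from $\tilde\lambda$ to $(1-\eta)\tilde\lambda+\eta\lambda$, where $\lambda\in\mathbb R_+^S$. The logarithmic term contributed by $G_1$ increases by at most $-G_1(Z)\log(1-\eta)$. Using convexity of $\varphi$ and letting $\eta\downarrow0$, we get

$$
\langle\nabla R(\tilde\lambda),\lambda-\tilde\lambda\rangle\ge-G_1(Z)-\frac{\beta^t}t\big(\varphi(\lambda)-\varphi(\tilde\lambda)\big).
$$

The choice $\lambda=0$ gives $T(\tilde\lambda)\le G(Z)+C(\beta^t/t)(1+|\tilde\lambda|)$. Since $G(Z)\to m$ in probability, $\tilde\lambda$ lies in a fixed bounded set. Therefore, for $\lambda$ in any fixed bounded subset of $\mathbb R_+^S$,

$$
\langle\nabla R(\tilde\lambda),\lambda-\tilde\lambda\rangle\ge-C\tau.\tag{26}
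$$

Let $\lambda^0=\bar\lambda+u_0$. Then $\partial_jR(\lambda^0)=0$ for $j\in F$, and $\partial_jR(\lambda^0)=\gamma_j+o_P(1)$ for $j\notin F$. By (23), convexity and (26),

$$
0\le\sum_{j\notin F}\tilde\lambda_j\,\partial_jR(\lambda^0)
\le R(\tilde\lambda)-R(\lambda^0)
\le\langle\nabla R(\tilde\lambda),\tilde\lambda-\lambda^0\rangle\le C\tau.\tag{27}
$$

Thus $\tilde\lambda_j=O_P(\tau)$ for $j\notin F$, which proves the assertion about these pixels.

The inner product in (27) is nonnegative. Adding it to (26) gives $\langle\nabla R(\tilde\lambda),\lambda-\lambda^0\rangle\ge-C\tau$. Taking $\lambda=\lambda^0\pm\frac12\bar\lambda_je_j$, we obtain

$$
\partial_jR(\tilde\lambda)=O_P(\tau)\qquad(j\in F).\tag{28}
$$

*Step 3: comparison with Step 1.* Put $\tilde u=\Pi(\tilde\lambda-\bar\lambda)$. By (27) and convexity, the value of $R$ at $(\tilde\lambda+\lambda^0)/2$ is at most $R(\lambda^0)+C\tau$.

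Set the coordinates of this midpoint outside $F$ to zero. This changes $R$ by $O_P(\tau)$, because the remaining intensity is at least $\Lambda_{\bar\lambda}/4$ and $\int x_j\,dG_0=O_P(1)$. Hence

$$
K_{G_0}\big((\tilde u+u_0)/2\big)-K_{G_0}(u_0)=O_P(\tau).
$$

By (21) and (19), $\tilde u=o_P(1)$. In particular, $1+\langle x,\tilde u\rangle\ge1/2$ on $Z_*$.

Setting the coordinates of $\tilde\lambda$ outside $F$ to zero therefore changes the derivatives in (28) by $O_P(\tau)$. So $\nabla K_{G_0}(\tilde u)=O_P(\tau)$, and (20) gives

$$
\tilde u-u_0=O_P(\tau)=o_P(t^{-1/2}).
$$

Together with (25), this proves (ii) and (iii). ∎

## References

[E] *Erratum and some Remarks on "Nonparametric posterior learning for emission tomography".*

[A00] D. W. K. Andrews. Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* 68, 2000.

[AR26] S. Agrawal, A. Ramdas. Cover meets Robbins while betting on bounded data: ln n regret and almost sure ln ln n regret. arXiv:2604.20172.

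[BG14] N. Bochkina, P. Green. The Bernstein–von Mises theorem and nonregular models. *Ann. Statist.* 42, 2014.

[BK99] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.

[C91] T. Cover. Universal portfolios. *Math. Finance* 1, 1991.

[CLMQZ26] S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

[GBD23] F. Goncharov, É. Barat, T. Dautremer. Nonparametric posterior learning for emission tomography. *SIAM/ASA J. Uncertain. Quantif.* 11, 2023.

[GvH13] E. Gassiat, R. van Handel. Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59, 2013.

[HQ79] E. Hannan, B. Quinn. The determination of the order of an autoregression. *J. R. Stat. Soc. B* 41, 1979. Lower bounds of the type in Theorem 1.2(ii) originate in R. H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, *Ann. Math. Statist.* 35, 1964.

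[L99] J. Q. Li. *Estimation of mixture models.* PhD thesis, Yale University, 1999.

[LHW19] S. Lyddon, C. Holmes, S. Walker. General Bayesian updating and the loss-likelihood bootstrap. *Biometrika* 106, 2019.

[NR94] M. Newton, A. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *J. R. Stat. Soc. B* 56, 1994.

[P01] V. Patilea. Convex models, MLE and misspecification. *Ann. Statist.* 29, 2001.

[R70] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1970.

[RR26] A. Ram, A. Ramdas. An asymptotic law of the iterated logarithm for $\mathrm{KL}_{\inf}$. arXiv:2602.05259.
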